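\documentclass{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newcommand{\ms}{\eqref{eq:ms}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\spn}[1]{\mathrm{span}\left\{#1\right\}}
\newcommand{\ti}[1]{\tilde{#1}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bn}{\mathbf{n}}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Input-output linearization and decoupling of square mechanical control systems by dynamic mechanical feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Nowicki and Respondek characterized the square mechanical control systems with configuration outputs that a static mechanical feedback makes, locally, input-output linear and decoupled. We solve the same local problem when the controller may have degrees of freedom of its own and the closed loop has to remain mechanical. Our conditions are necessary and sufficient at every configuration of a smooth square system. No regularity of the system and no invertibility of the compensator is assumed in advance. The conditions are tested by differentiation and algebra on the configuration manifold. When they hold, we determine all achievable lengths of the integrator chains and the least number of added degrees of freedom. The static theorem is the case in which this number is zero.

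\section{Introduction}

This paper solves the local problem of dynamic mechanical input-output linearization and decoupling, the DMIOLD-problem, for square systems. Its static version, the MIOLD-problem, was posed and solved by Nowicki and Respondek \cite{NR}; see \cite{NR2} for systems without outputs. Their theorem requires an invertible decoupling matrix. This excludes systems as simple as the planar aircraft with its usual flat output.

For a general square system
\begin{align*}
\dot z=F(z)+\sum_{r=1}^m G_r(z)u_r,\qquad y=h(z)\in\R^m,
\end{align*}
the remedy for a singular decoupling matrix is a dynamic compensator. Around regular points of Singh's inversion algorithm \cite{singh}, a decoupling compensator exists exactly when the system is invertible \cite{DM,NijR,DGM,Isidori}; see \cite{martin} for an intrinsic approach to regularity. The shortest integrator chains are then given by the essential orders \cite{CDDLM,GM}, and compensators of least dimension are known \cite{HNW}. These results do not ask the transformations to respect the splitting of the state into configurations and velocities. Neither do the flatness-based linearizations of aircraft and cranes \cite{MDP,crane}, or of Lagrangian systems underactuated by one control \cite{RM,HGKS}.

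We do impose that requirement, and we answer the following questions for smooth square mechanical systems, locally around an arbitrary configuration.
\begin{enumerate}[Q1.]
\item When does some mechanical compensator bring the closed loop into the linear and decoupled mechanical form of \cite{NR}?
\item Can this be decided on the configuration manifold of the plant, and without discarding singular points?
\item Which chain lengths can be achieved, and how many degrees of freedom must be added?
\item Are there obstructions that occur neither in the static mechanical problem nor in the general dynamic one?
\end{enumerate}
Theorem \ref{thm:main} answers Q1 and Q2 with three conditions. Two of them extend the conditions of \cite{NR}. The remaining one says that the affine relations among the output derivatives of an associated first-order system form a vector bundle, and it restricts the first and second derivatives of that bundle. It holds automatically in the static case and gives an affirmative answer to Q4. The constancy of rank that it contains is proved to be necessary, and this is the main difficulty of the proof. Theorem \ref{thm:min} answers Q3.

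Section \ref{sec:PF} states the problem and Section \ref{sec:MS} prepares the tools. Section \ref{sec:main} contains the theorems, their proofs, and consequences for static feedback, full linearization and flatness. Section \ref{sec:ex} is devoted to examples.

\section{Problem formulation}\label{sec:PF}

We work in the class of systems of \cite{NR}; for the geometric background see \cite{BL}. Let $Q$ be an $n$-dimensional manifold with a symmetric affine connection $\nabla$, whose Christoffel symbols are $\Gamma^i_{jk}$. Let $e,g_1,\dots,g_m$ be vector fields on $Q$, and let $h:Q\to\R^m$, where $m\le n$. These data define the system
\begin{align}
\dot x^i=v^i,\qquad \dot v^i=-\Gamma^i_{jk}(x)v^jv^k+e^i(x)+\sum_{r=1}^m g^i_r(x)u_r,\qquad y=h(x).
\tag{$\mathcal{MSO}$}\label{eq:ms}
\end{align}
It is square, that is, it has as many outputs as inputs. Everything is $C^\infty$. Repeated coordinate indices are summed, and $\partial_i=\partial/\partial x^i$.

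A \emph{mechanical compensator with $q\ge0$ degrees of freedom} has a configuration $\xi\in\R^q$ and a new input $\ti u\in\R^m$. With $z=(x,\xi)$, its equations are
\begin{align}\label{eq:comp}
\begin{split}
u_r&=\dot z^T\gamma^r(z)\dot z+\alpha^r(z)+\sum_{\ell=1}^m\beta^r_\ell(z)\ti u_\ell,\qquad 1\le r\le m,\\
\ddot\xi^a&=\dot z^T\hat\gamma^a(z)\dot z+\hat\alpha^a(z)+\sum_{\ell=1}^m\hat\beta^a_\ell(z)\ti u_\ell,\qquad 1\le a\le q,
\end{split}
\end{align}
where the matrices $\gamma^r$ and $\hat\gamma^a$ are symmetric. No rank condition is imposed. The closed loop is again a system of the form \ms, with configuration $z$.

\begin{definition}\label{def:problem}
Let $\kappa=(\kappa_1,\dots,\kappa_m)$ be positive integers and $|\kappa|=\sum_\ell\kappa_\ell$. A compensator \eqref{eq:comp}, defined for $z$ near some point $(x_0,\xi_0)$, solves the DMIOLD-problem around $x_0$ with half-degrees $\kappa$ if near that point there are coordinates on the $z$-space, $|\kappa|$ of which, denoted $Z^j_\ell(z)$, satisfy
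\begin{align}\label{eq:chain}
y_\ell=Z^0_\ell,\qquad \ddot Z^j_\ell=Z^{j+1}_\ell\quad(0\le j\le\kappa_\ell-2),\qquad \ddot Z^{\kappa_\ell-1}_\ell=\ti u_\ell,\qquad 1\le\ell\le m,
\end{align}
along all closed-loop trajectories.
\end{definition}

The problem is local in the configurations and global in the velocities, and $\xi_0$ is ours to choose. Equations \eqref{eq:chain} give $y_\ell^{(2\kappa_\ell)}=\ti u_\ell$. The other $n+q-|\kappa|$ coordinates form the unobserved part, whose equations are automatically mechanical. So the closed loop is in the normal form of \cite{NR}.

For $q=0$, equations \eqref{eq:chain} force $\beta$ to be invertible, and we get the MIOLD-problem. By \cite[Theorem 1]{NR}, that problem is solvable around $x_0$ if and only if there are positive integers $\nu_1,\dots,\nu_m$ such that, near $x_0$,
\begin{enumerate}
\item[(MR1)] $L_{g_r}L_e^jh_\ell=0$ for $0\le j\le\nu_\ell-2$, and the matrix $(L_{g_r}L_e^{\nu_\ell-1}h_\ell)$ is invertible;
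\item[(MR2)] $\nabla dL_e^jh_\ell=0$ for $0\le j\le\nu_\ell-2$.
\end{enumerate}
We do not use this theorem; it will reappear as Corollary \ref{cor:static}.

\medskip
\textbf{Example 1:}
Let $\epsilon_1,\dots,\epsilon_m$ denote the standard basis of $\R^m$. Put $\bt=(-\sin\theta,\cos\theta)$ and $\bn=(\cos\theta,\sin\theta)$. The planar aircraft of \cite{MDP}, with gravity $a$ and coupling constant $\mu$, is
\begin{align*}
(\ddot x^1,\ddot x^2)=u_1\bt+\mu u_2\bn-a\epsilon_2,\qquad \ddot\theta=u_2,\qquad y=(x^1,x^2)+\mu\bt .
\end{align*}
Since $\ddot y=(u_1-\mu\dot\theta^2)\bt-a\epsilon_2$, condition (MR1) fails everywhere. For $\xi\neq0$, however, the well-known compensator
\begin{align}\label{eq:vtol}
u_1=\xi+\mu\dot\theta^2,\qquad u_2=-\frac{\bn\cdot\ti u+2\dot\xi\dot\theta}{\xi},\qquad \ddot\xi=\xi\dot\theta^2+\bt\cdot\ti u
\end{align}
is of the form \eqref{eq:comp}. It gives \eqref{eq:chain} with $Z^0=y$ and $Z^1=\xi\bt-a\epsilon_2$. In Section \ref{sec:elastic} we shall see that one elastic element can make this impossible for every mechanical compensator.

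\section{Mechanical control systems and their virtual systems}\label{sec:MS}

Along trajectories of \ms, every function $f$ on $Q$ satisfies
\begin{align}\label{eq:dd}
\ddot f=\nabla df(v,v)+L_ef+\sum_{r=1}^m u_rL_{g_r}f;
\end{align}
the Hessian $\nabla df$ is recalled in the Appendix. Following \cite{NR}, we call
\begin{align*}
x'=e(x)+\sum_{r=1}^m g_r(x)w_r,\qquad y=h(x),
\end{align*}
the \emph{virtual system}. Let $Y^j_\ell(x,\bar w)$ be the $j$-th derivative of $y_\ell$ along it. This is a polynomial in $\bar w=(w,w',w'',\dots)$, whose coefficients are sums of iterated Lie derivatives of $h_\ell$. Its value at $\bar w=0$ is
\begin{align*}
H^j_\ell=L_e^jh_\ell .
\end{align*}

We encode linear combinations of output derivatives by polynomial vectors $c=(c_1,\dots,c_m)\in\R[s]^m$, where $c_\ell=\sum_jc^j_\ell s^j$. For an array $\eta=(\eta^j_\ell)$ of numbers, functions or tensors, we write
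\begin{align*}
\pr{c}{\eta}=\sum_{\ell,j}c^j_\ell\,\eta^j_\ell .
\end{align*}
The symbol $\perp$ refers to this pairing. We identify $\R^m$ with the vectors that do not involve $s$, and we set $\sigma c=(c-c|_{s=0})/s$. If $c$ depends on a point of a manifold, derivatives act on its coefficients. Let
\begin{align*}
P_\kappa=\{c:\deg c_\ell<\kappa_\ell\ \text{for all }\ell\},\qquad E_\kappa=\{(\eta^j_\ell):1\le\ell\le m,\ 0\le j<\kappa_\ell\}=\R^{|\kappa|}.
\end{align*}
These spaces are dual to each other. Longer arrays are truncated when they are regarded as elements of $E_\kappa$.

Denote by $\ti\nabla,\ti e,\ti g_\ell$ the data of the closed loop formed by \ms\ and \eqref{eq:comp}. For $1\le i\le n$,
\begin{align}\label{eq:closed}
\ti\Gamma^i=\Gamma^i-\sum_r g^i_r\gamma^r,\qquad \ti e^i=e^i+\sum_r\alpha^rg^i_r,\qquad \ti g^i_\ell=\sum_r\beta^r_\ell g^i_r,
\end{align}
where the matrix $\Gamma^i=(\Gamma^i_{jk})$ is padded with zeros. By \eqref{eq:dd}, the differential equations in \eqref{eq:chain} are equivalent to
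\begin{align}\label{eq:Z}
\ti\nabla dZ^j_\ell=0,\qquad
L_{\ti e}Z^j_\ell=\begin{cases}Z^{j+1}_\ell,& j<\kappa_\ell-1,\\ 0,&j=\kappa_\ell-1,\end{cases}\qquad
L_{\ti g_r}Z^j_\ell=\begin{cases}0,& j<\kappa_\ell-1,\\ \delta_{r\ell},&j=\kappa_\ell-1.\end{cases}
\end{align}
The next lemma is a form of a standard fact about relative degree \cite[Section 5.1]{Isidori}.

\begin{lemma}\label{lem:X}
Let the functions $Z^j_\ell$ satisfy \eqref{eq:Z}. Define $X^{\kappa_\ell-1}_\ell=\ti g_\ell$ and $X^{j-1}_\ell=[X^j_\ell,\ti e]$ for $1\le j<\kappa_\ell$. For $\eta\in E_\kappa$ put $X_\eta=\sum_{\ell,j}\eta^j_\ell X^j_\ell$. Then $dZ(X_\eta)=\eta$. In particular, the differentials $dZ^j_\ell$ are independent.
\end{lemma}
\begin{proof}
The map $Z$ relates $\ti g_\ell$ to $\partial/\partial Z^{\kappa_\ell-1}_\ell$, and $\ti e$ to $\sum_\ell\sum_{j<\kappa_\ell-1}Z^{j+1}_\ell\,\partial/\partial Z^j_\ell$. Brackets of related vector fields are related. Hence $Z$ relates $X^j_\ell$ to $\partial/\partial Z^j_\ell$.
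\end{proof}

\section{Main result}\label{sec:main}

The relative half-degree of \cite{NR} counts the derivatives of each single output of the virtual system that are free of the control. We replace it by an object that records all linear combinations with this property.

\begin{definition}\label{def:U}
The space of relations at $x\in Q$ is
\begin{align*}
U(x)=\{c\in\R[s]^m:\ \deg c\le n-m,\ \ \pr{c}{Y(x,\bar w)}\text{ does not depend on }\bar w\}.
\end{align*}
We put $V(x)=\{c:sc\in U(x)\}$, so that $U(x)=\R^m\oplus sV(x)$.

Suppose that $V$ has constant dimension and $V\subset U$ near $x_0$. Choose smooth sections $b_1,\dots,b_m$ of $U$ that span a complement of $V$. The extended decoupling matrix is the $m\times m$ matrix
\begin{align}\label{eq:D}
D_{\ell r}(x,\eta)=\pr{b_\ell}{L_{g_r}H}-\pr{L_{g_r}b_\ell}{\eta},\qquad \eta\in U(x)^\perp .
\end{align}
\end{definition}

\begin{remark}
Equating to zero the coefficients of all nonconstant monomials in $\bar w$ presents $U(x)$ as the kernel of a finite matrix of smooth functions on $Q$. Hence $U$ and $V$ are smooth vector bundles wherever their dimension is constant.
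\end{remark}

\textbf{Example 1 (cont.):}
Here $n-m=1$ and $Y^1=w_1\bt-a\epsilon_2$. So $V=\spn{\bn}$ and $U=\R^2\oplus\spn{s\bn}$. An element of $U^\perp$ has $\eta^0=0$ and $\eta^1=\xi\bt$ for some $\xi\in\R$. Taking $b_1=\bt$ and $b_2=s\bn$, we find $D=\mathrm{diag}(1,-\xi)$.

\begin{theorem}\label{thm:main}
Let \ms\ be a smooth square system and let $x_0$ be any point of $Q$. The DMIOLD-problem is solvable around $x_0$ if and only if the following conditions hold.
\begin{enumerate}
\item[\textup{(DMR0)}] Near $x_0$, the dimension of $V$ is constant, and every smooth local section $c$ of $V$ satisfies
\begin{align*}
c\in U,\qquad \partial_jc\in U,\qquad \partial_j\partial_kc\in U\qquad\text{for }1\le j,k\le n.
\end{align*}
\item[\textup{(DMR1)}] $\rk D(x_0,\eta)=m$ for some $\eta\in U(x_0)^\perp$.
\item[\textup{(DMR2)}] For all $x$ near $x_0$ and all $c\in V(x)$,
\begin{align*}
\pr{c}{\nabla dH}=\sum_{\ell,j}c^j_\ell\,\nabla dL_e^jh_\ell=0\quad\text{at }x.
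\end{align*}
\end{enumerate}
\end{theorem}

Let $\kappa^*$ be the componentwise smallest $\kappa$ such that $U(x)\subset P_\kappa$ for all $x$ in some neighborhood of $x_0$. For $\kappa\ge\kappa^*$ and $x$ near $x_0$, put
\begin{align*}
M_\kappa=\{(x,Z):\ Z\in E_\kappa,\ Z-H(x)\in U(x)^\perp\}.
\end{align*}
Under (DMR0), this is an affine bundle over a neighborhood of $x_0$, with fibers of dimension $|\kappa|-\rk U$.

\begin{theorem}\label{thm:min}
Assume \textup{(DMR0)--(DMR2)}.
\begin{enumerate}[(i)]
\item A solution around $x_0$ with half-degrees $\kappa$ exists if and only if $\kappa\ge\kappa^*$ componentwise.
\item The least number of degrees of freedom of such a solution is $|\kappa|-\rk U$. The least number over all solutions is
\begin{align*}
q^*=|\kappa^*|-\rk U\le(m-1)(n-m).
\end{align*}
\item For every solution with half-degrees $\kappa$, the map $z\mapsto(x,Z(z))$ is a submersion into $M_\kappa$, and the control $u$ is given by formula \eqref{eq:u} below. If $q=|\kappa|-\rk U$, this map is a local diffeomorphism.
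\end{enumerate}
\end{theorem}

\begin{remark}
By the Leibniz rule, \textup{(DMR0)} does not depend on the coordinates and may be checked on one frame of $V$. It does not involve the connection. The matrix $D$ is affine in $\eta$, so \textup{(DMR1)} says that one polynomial of degree at most $m$ is nonzero. The proof shows that any choice of $b_1,\dots,b_m$ may be used. No differential equation has to be solved, either to test the conditions or to build the compensator.
\end{remark}

\begin{remark}
The integers $\kappa^*_\ell$ play the role of the essential orders of \cite{CDDLM,GM}, and the formula for $q^*$ parallels the minimal order found in \cite{HNW} for general systems at regular points. Theorem \ref{thm:min} also applies at points where the ranks in the inversion algorithm jump; see Section \ref{sec:sing}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Necessity. Let a compensator solve the problem with half-degrees $\kappa$ on $N=O\times\Xi$. Here $O$ is a coordinate ball around $x_0$ and $\Xi\subset\R^q$ is a ball. Let $\pi:N\to O$ be the projection. We call a vector \emph{vertical} if $\pi_*$ annihilates it. We call a covector \emph{horizontal} if it is a combination of the $dx^i$; it can then be evaluated on $e$ and $g_r$. We abbreviate $L_{\ti e}$ to $L$.

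For $c\in P_\kappa$ put $\omega_c=\pr{c}{dZ}$, and define
\begin{align*}
\hat U(z)&=\{c\in P_\kappa:\ \omega_c\text{ is horizontal at }z\},\\
\hat V(z)&=\{c\in\hat U(z):\ \omega_c(g_r)=0\text{ at }z\text{ for }1\le r\le m\}.
\end{align*}
A section of $\hat U$ or $\hat V$ means a smooth map on an open set with values in these spaces, whose dimensions are not yet known to be constant. We shall prove that the dimensions are constant, that the spaces do not depend on $\xi$, and that they coincide with $U$ and $V$.

Since $Z^0=h$, we have $\R^m\subset\hat U(z)$. By Lemma \ref{lem:X}, the map $c\mapsto\omega_c$ is injective, so $\dim\hat U(z)\le n$. If $c\in\hat V(z)$, then \eqref{eq:closed} and \eqref{eq:Z} give $c^{\kappa_\ell-1}_\ell=\omega_c(\ti g_\ell)=0$. Therefore
\begin{align}\label{eq:top}
sc\in P_\kappa\quad\text{and}\quad \pr{sc}{Z}=\omega_c(\ti e)=\omega_c(e)\qquad\text{for }c\in\hat V(z).
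\end{align}

\emph{Step 1: two identities.}
Let $c$ be a section of $\hat V$, write $\omega_c=\omega_idx^i$, and let $X$ be a vector field on $N$. We compute $\ti\nabla_X\omega_c$ in two ways. It equals $\pr{L_Xc}{dZ}$, because $\ti\nabla dZ=0$. On the other hand, $\omega_i\ti\Gamma^i=\omega_i\Gamma^i$ by \eqref{eq:closed}, because $\omega_c(g_r)=0$. Thus
\begin{align}\label{eq:A}
\omega_{L_Xc}=\left(L_X\omega_k-\Gamma^i_{jk}X^j\omega_i\right)dx^k,\qquad\text{and in particular }L_Xc\in\hat U.
\end{align}
The indices $i,j,k$ run from $1$ to $n$ here.

Next, let $c$ be a section of $\hat U$ with $c(z)\in\hat V(z)$ at one point $z$. By \eqref{eq:closed}, modulo horizontal forms,
\begin{align*}
L\omega_c\equiv\omega_i\,d\ti e^i\equiv\sum_r\omega_c(g_r)\,d\alpha^r,
\end{align*}
and the right side vanishes at $z$. By \eqref{eq:Z} and \eqref{eq:top}, $L\omega_c=\pr{sc+Lc}{dZ}$ at $z$. So, for sections $c$ of $\hat U$,
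\begin{align}\label{eq:B}
c(z)\in\hat V(z)\quad\Longrightarrow\quad (sc+Lc)(z)\in\hat U(z).
\end{align}

\emph{Step 2: regular points.}
Let $N^0\subset N$ be the open dense set on which $\dim\hat U$ and $\dim\hat V$ are locally constant. There every element of $\hat V$ extends to a section, so \eqref{eq:A} and \eqref{eq:B} give $s\hat V\subset\hat U$. Hence $\hat U\supset\R^m\oplus s\hat V$. But $\hat V$ is cut out of $\hat U$ by $m$ linear equations, so $\dim\hat U\le m+\dim\hat V$. It follows that, on $N^0$,
\begin{align}\label{eq:reg}
\hat U=\R^m\oplus s\hat V,\qquad\text{and}\qquad c\mapsto(\omega_c(g_1),\dots,\omega_c(g_m))\ \text{ maps }\hat U\text{ onto }\R^m .
\end{align}
This count is where we use that the system is square.

\emph{Step 3: $\hat U$ has constant dimension on $N$.}
We claim that the vector field $X_\eta$ of Lemma \ref{lem:X} is vertical for every section $\eta$ of $\hat U^\perp\subset E_\kappa$ over an open subset of $N^0$. We prove this for sections with $\eta^j\equiv0$ for all $j<p$, by descending induction on $p$. For $p=\max_\ell\kappa_\ell$ we have $\eta=0$.

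For the inductive step define $\eta_+$, with values in $E_\kappa$, by $(\eta_+)^0_\ell=0$ and $(\eta_+)^j_\ell=\eta^{j-1}_\ell$ for $1\le j<\kappa_\ell$. Both $\eta_+$ and $L\eta_+$ annihilate $\R^m$. If $c$ is a section of $\hat V$, then \eqref{eq:top} and \eqref{eq:A} give
\begin{align*}
\pr{sc}{\eta_+}=\pr{c}{\eta}=0,\qquad \pr{sc}{L\eta_+}=\pr{c}{L\eta}=-\pr{Lc}{\eta}=0.
\end{align*}
By \eqref{eq:reg}, $\eta_+$ and $L\eta_+$ are sections of $\hat U^\perp$. Their entries with $j<p+1$ vanish, so $X_{\eta_+}$ and $X_{L\eta_+}$ are vertical by the inductive hypothesis. The definition of the fields $X^j_\ell$ gives
\begin{align*}
X_\eta=[X_{\eta_+},\ti e]+X_{L\eta_+}+\sum_\ell\eta^{\kappa_\ell-1}_\ell\ti g_\ell .
\end{align*}
For a vertical field $X$, formula \eqref{eq:closed} gives $\pi_*[X,\ti e]=\sum_r(L_X\alpha^r)g_r$ pointwise. Each $\pi_*\ti g_\ell$ is also a combination of the $g_r$. Hence, at each point, $\pi_*X_\eta=\sum_r\lambda_rg_r$ for some numbers $\lambda_r$. For all $c\in\hat U$ we have
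\begin{align*}
\sum_r\lambda_r\,\omega_c(g_r)=\omega_c(X_\eta)=\pr{c}{\eta}=0.
\end{align*}
The surjectivity in \eqref{eq:reg} forces $\lambda=0$. This proves the claim.

Now consider two families of linear maps, both smooth on all of $N$:
\begin{align*}
A(z):E_\kappa\to\T_xQ,\quad \eta\mapsto\pi_*X_\eta(z),\qquad\qquad B(z)=\frac{\partial Z}{\partial\xi}(z):\R^q\to E_\kappa .
\end{align*}
By the definition of $\hat U$, we have $\im B(z)=\hat U(z)^\perp$. The claim says that $AB=0$ on $N^0$, and so $AB=0$ on $N$ by continuity. Conversely, if $A(z)\eta=0$, then $\pr{c}{\eta}=\omega_c(X_\eta)=0$ for all $c\in\hat U(z)$, so $\eta\in\im B(z)$. Thus $\ker A=\im B$ at every point, and
\begin{align*}
\rk A+\rk B=|\kappa|\quad\text{on }N.
\end{align*}
Both ranks are lower semicontinuous and $N$ is connected, so both are constant. Hence $\hat U$ is a vector bundle over $N$.

\emph{Step 4: $\hat V$ has constant dimension on $N$.}
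The kernel $\R^m$ of $\sigma$ lies in $\hat U$, so $W=\sigma\hat U$ is a vector bundle over $N$. By \eqref{eq:reg} it equals $\hat V$ on $N^0$. By continuity and \eqref{eq:A}, every section $c$ of $W$ satisfies $c\in\hat V$ and $Lc\in\hat U$ at all points. We show that $\hat V\subset W$.

Consider the operator $S=L\sigma=\sigma L$. If $c$ is a section of $\hat U$, then so is $Sc=L(\sigma c)$. If $c$ is a section of $W$, then so is $Sc=\sigma(Lc)$. For a function $f$ and a section $c$ of $\hat U$, we have $S(fc)=fSc+(Lf)\sigma c$, and $\sigma c\in W$. Therefore $S$ induces a vector bundle endomorphism $\bar S$ of $\hat U/W$. It is nilpotent, because $S$ lowers the degree in $s$.

Take an element of $\hat V(z)$ and extend it to a section $c$ of $\hat U$, as Step 3 allows. Applying $\sigma$ to \eqref{eq:B} gives $(c+Sc)(z)\in W(z)$. Since $I+\bar S(z)$ is invertible, $c(z)\in W(z)$. Thus $\hat V=W$, and $N^0=N$.

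\emph{Step 5: descent to $Q$.}
Let $c$ be a section of $\hat V$ and let $X$ be vertical. By \eqref{eq:A},
\begin{align*}
\omega_{L_Xc}(g_r)=(L_X\omega_k)g^k_r=L_X(\omega_kg^k_r)=0,
\end{align*}
so $L_Xc\in\hat V$. Hence $\hat V$ does not depend on $\xi$ (see the Appendix). By \eqref{eq:reg}, neither does $\hat U$. From now on we regard both as bundles over $O$, and their sections depend on $x$ only.

For a smooth $P_\kappa$-valued function $c$ of $x$, put $a_c=\pr{c}{Z}$. Then
\begin{align}\label{eq:da}
da_c=\omega_c+a_{\partial_kc}\,dx^k .
\end{align}
So $c$ is a section of $\hat U$ if and only if $a_c$ does not depend on $\xi$.

Let $c$ be a section of $\hat V$. Formula \eqref{eq:A} with vertical $X$ shows that the coefficients $\omega_k$ do not depend on $\xi$. With $X=\partial_j$ it shows that $\partial_jc\in\hat U$ and
\begin{align}\label{eq:cov}
\omega_{\partial_jc}=\nabla_{\partial_j}\omega_c .
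\end{align}
In particular, $\omega_{\partial_jc}$ does not depend on $\xi$. Apply \eqref{eq:da} to $\partial_jc$. Neither $da_{\partial_jc}$ nor $\omega_{\partial_jc}$ depends on $\xi$, so neither does $a_{\partial_k\partial_jc}$. We have proved that
\begin{align}\label{eq:osc}
c,\ \partial_jc,\ \partial_j\partial_kc\in\hat U\qquad\text{for every section $c$ of }\hat V.
\end{align}

\emph{Step 6: $\hat U=U$.}
We first prove that every section $c$ of $\hat U$ satisfies
\begin{align}\label{eq:Y}
\pr{c}{Y(x,\bar w)}=a_c(x)\qquad\text{for all }\bar w.
\end{align}
We use induction on the largest degree of the values of the section. In degree zero both sides equal $\sum_\ell c_\ell h_\ell$. By \eqref{eq:reg}, a section of degree at most $p+1$ is a section of degree zero plus $sc$, where $c$ is a section of $\hat V$ of degree at most $p$. By \eqref{eq:osc}, the inductive hypothesis applies to $c$ and to $\partial_kc$. Differentiating \eqref{eq:Y} for $c$ along the virtual system and using \eqref{eq:da}, we get
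\begin{align*}
\pr{sc}{Y}+\pr{\partial_kc}{Y}(x^k)'=\omega_c(x')+a_{\partial_kc}\,(x^k)'.
\end{align*}
The last terms on the two sides cancel. Moreover, $\omega_c(x')=\omega_c(e)=a_{sc}$ by \eqref{eq:top}. This proves \eqref{eq:Y}.

We have $\sigma\hat U=\hat V\subset\hat U$. So, if $c\in\hat U(x)$ has degree $p$, then $\sigma c,\dots,\sigma^pc$ are independent elements of $\hat V(x)$. Hence
\begin{align}\label{eq:deg}
\deg c\le\rk\hat V=\rk\hat U-m\le n-m\qquad\text{for }c\in\hat U(x).
\end{align}
Together with \eqref{eq:Y}, this gives $\hat U\subset U$.

Conversely, let $c\in U(x)$. Start the virtual system of the closed loop at $(x,\xi)$, with an arbitrary smooth input $\ti w$. By \eqref{eq:closed}, its trajectory projects to a trajectory of the virtual system of \ms, with input $w=\alpha+\beta\ti w$. By \eqref{eq:Z}, the $j$-th derivative of $y_\ell$ at time $0$ is $Z^j_\ell(x,\xi)$ for $j<\kappa_\ell$, and $\ti w_\ell^{(j-\kappa_\ell)}(0)$ for $j\ge\kappa_\ell$. The pairing of $c$ with these derivatives equals $\pr{c}{H(x)}$, whatever $\xi$ and $\ti w$ are. Varying $\ti w$ gives $c\in P_\kappa$. Varying $\xi$ then gives $c\in\hat U(x)$.

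Thus $\hat U=U$ and $\hat V=V$, and \eqref{eq:osc} yields (DMR0).

\emph{Step 7: the other two conditions.}
Put $\eta=Z-H$. Formula \eqref{eq:Y} at $\bar w=0$ says that $\eta\in U^\perp$. Differentiating $\pr{c}{\eta}=0$, we obtain
\begin{align}\label{eq:om}
\omega_c=\pr{c}{dH}-\pr{\partial_kc}{\eta}\,dx^k\qquad\text{for every section $c$ of }U.
\end{align}
Therefore $D_{\ell r}(x,\eta)=\omega_{b_\ell}(g_r)$. By \eqref{eq:reg} this matrix is invertible, which proves (DMR1).

If $c$ is a section of $V$, then by \eqref{eq:osc} the last term of \eqref{eq:om} vanishes both for $c$ and for $\partial_jc$. So \eqref{eq:cov} reads
\begin{align*}
\pr{\partial_jc}{dH}=\nabla_{\partial_j}\pr{c}{dH}=\pr{\partial_jc}{dH}+\pr{c}{\nabla_{\partial_j}dH},
\end{align*}
and (DMR2) follows.

\medskip
Sufficiency. Assume (DMR0)--(DMR2) and fix $\kappa\ge\kappa^*$. We run the plant alongside the desired chains of integrators and make $M_\kappa$ invariant by feedback, as one does with a virtual holonomic constraint \cite{MC}.

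First, let $c$ be a section of $V$. Then $c$, $\partial_kc$ and $sc$ lie in $U$, so each of them annihilates $Y-H$. Along the virtual system,
\begin{align*}
(Y^j-H^j)'=Y^{j+1}-H^{j+1}-\sum_rw_rL_{g_r}H^j .
\end{align*}
Differentiating $\pr{c}{Y-H}=0$ therefore gives
\begin{align}\label{eq:gH}
\pr{c}{L_{g_r}H}=0\qquad\text{for }c\in V,\ 1\le r\le m.
\end{align}

Now regard $Z\in E_\kappa$ as an independent variable. Consider the product of \ms\ with the system $\ddot Z^j_\ell=Z^{j+1}_\ell$, $0\le j<\kappa_\ell$, in which $Z^{\kappa_\ell}_\ell$ stands for $\ti u_\ell$. Put $\eta^j_\ell=Z^j_\ell-H^j_\ell(x)$ for $0\le j\le\kappa_\ell$. For a section $c$ of $U$ put $F_c=\pr{c}{\eta}$. As $c$ runs through a frame of $U$, the equations $F_c=\dot F_c=0$ are independent and define $\T M_\kappa$. Apply \eqref{eq:dd} to $H$ and to the coefficients of $c$. This gives
\begin{align}\label{eq:F}
\ddot F_c=\mathcal C_c+\mathcal A_c-\sum_r\big(\pr{c}{L_{g_r}H}-\pr{L_{g_r}c}{\eta}\big)u_r,
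\end{align}
where
\begin{align*}
\mathcal C_c&=\pr{\nabla dc(v,v)}{\eta}+2v^j\pr{\partial_jc}{\dot\eta}-\pr{c}{\nabla dH(v,v)},\\
\mathcal A_c&=\pr{L_ec+sc}{\eta}.
\end{align*}
Here $\mathcal C_c$ is a quadratic form in $(v,\dot Z)$ with coefficients depending on $(x,Z)$. The term $\mathcal A_c$ contains no velocities and is affine in $\ti u$.

We check that, for a section $c$ of $V$, the right side of \eqref{eq:F} vanishes on $\T M_\kappa$ for all $u$ and $\ti u$. By (DMR0), the vectors $\nabla dc(v,v)$, $L_ec$, $L_{g_r}c$ and $sc$ lie in $U\subset P_\kappa$, so they annihilate $\eta$. The two terms that contain $H$ explicitly vanish by (DMR2) and \eqref{eq:gH}. Finally, again by (DMR0),
\begin{align*}
\pr{\partial_jc}{\dot\eta}=\dot F_{\partial_jc}-v^kF_{\partial_k\partial_jc}=0\quad\text{on }\T M_\kappa .
\end{align*}

It remains to make $\ddot F_{b_1},\dots,\ddot F_{b_m}$ vanish. Since $b_\ell$ takes values in $P_\kappa$ near $x_0$, the matrix $D(x,\eta)$ involves only the entries $\eta^j_\ell$ with $j<\kappa_\ell$. By (DMR1), it is therefore invertible near some point $(x_0,Z_0)\in M_\kappa$. There the $m$ equations $\ddot F_{b_\ell}=0$ have the unique solution
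\begin{align}\label{eq:u}
u=D\big(x,Z-H(x)\big)^{-1}(\mathcal C+\mathcal A),\qquad \mathcal C=(\mathcal C_{b_\ell})_{\ell=1}^m,\quad \mathcal A=(\mathcal A_{b_\ell})_{\ell=1}^m .
\end{align}
With this control, the product system is tangent to $\T M_\kappa$ for every $\ti u$.

Choose $q=|\kappa|-\rk U$ of the variables $Z^j_\ell$, called $\xi^1,\dots,\xi^q$, such that $M_\kappa$ is locally a graph $Z=Z(x,\xi)$. In the coordinates $(x,\xi)$, the restriction of the product system to $\T M_\kappa$ consists of \ms, the feedback \eqref{eq:u}, and the equations
\begin{align}\label{eq:xi}
\ddot\xi^a=\begin{cases}Z^{j+1}_\ell(x,\xi),&\text{if }\xi^a=Z^j_\ell\text{ with }j<\kappa_\ell-1,\\ \ti u_\ell,&\text{if }\xi^a=Z^{\kappa_\ell-1}_\ell.\end{cases}
\end{align}
This compensator has the form \eqref{eq:comp}. Since $\R^m\subset U$, we have $Z^0=h(x)$ on $M_\kappa$. So the functions $Z^j_\ell(x,\xi)$ satisfy \eqref{eq:chain}. By Lemma \ref{lem:X} they can be completed to a coordinate system.
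\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:min}]
For every $\kappa\ge\kappa^*$ we have just built a solution with $q=|\kappa|-\rk U$. Conversely, take any solution with half-degrees $\kappa$. By Step 6, $U=\hat U\subset P_\kappa$ near $x_0$, so $\kappa\ge\kappa^*$. The image of $\partial Z/\partial\xi$ is $U^\perp\subset E_\kappa$, so $q\ge|\kappa|-\rk U$. With $d=\rk V$, inequality \eqref{eq:deg} gives $\kappa^*_\ell\le d+1$ and $d\le n-m$. Hence
\begin{align*}
q^*\le m(d+1)-(m+d)=(m-1)d\le(m-1)(n-m).
\end{align*}
This proves (i) and (ii).

By Step 7, the map $(x,Z)$ takes values in $M_\kappa$, and $D(x,Z-H)$ is invertible. The rank of this map is $n+|\kappa|-\rk U=\dim M_\kappa$. Along closed-loop trajectories, $(x,Z)$ solves the product system and $F_{b_\ell}\equiv0$. So \eqref{eq:F} forces \eqref{eq:u}, which proves (iii).
\end{proof}

In summary, the compensator \eqref{eq:u}--\eqref{eq:xi} stores exactly those even derivatives $y^{(2j)}_\ell$, $j<\kappa_\ell$, that the configuration of the plant leaves undetermined. In Example 1, (DMR0) holds because $V$ is a line in $\R^2$, and (DMR1) holds with any $\xi\ne0$. Condition (DMR2) holds because $\nabla dh=-\mu\,\bt\,d\theta\otimes d\theta$ is annihilated by $\bn$. We get $\kappa^*=(2,2)$ and $q^*=1$, and \eqref{eq:u} is the control in \eqref{eq:vtol}.

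\begin{remark}
More general velocity dependence in the compensator does not help. Suppose that $u$ and $\ddot\xi$ are arbitrary smooth functions of $(z,\dot z,\ti u)$ near $\dot z=0$, $\ti u=0$, and that functions $Z^j_\ell(z)$ satisfy \eqref{eq:chain}. Each $\ddot Z^j_\ell$ is the sum of a function of $z$, a quadratic form in $\dot z$, and a linear form in $(u,\ddot\xi)$, all with coefficients depending on $z$. Expand $u$ and $\ddot\xi$ in $(\dot z,\ti u)$ at the origin. Keep only the constant terms, the terms of degree two in $\dot z$ alone, and the terms of degree one in $\ti u$ alone. This preserves \eqref{eq:chain} and produces a compensator of the form \eqref{eq:comp}.
\end{remark}

\begin{corollary}\label{cor:static}
A solution with $q=0$ exists around $x_0$ if and only if \textup{(MR1)} and \textup{(MR2)} hold, which is \cite[Theorem 1]{NR}. Moreover, if \textup{(MR1)} holds or if $m=1$, then the DMIOLD-problem is solvable around $x_0$ only if the static problem is.
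\end{corollary}
\begin{proof}
Assume (MR1). Then $|\nu|\le n$ by \cite[Section 5.1]{Isidori}, so $\nu_\ell-1\le n-m$. We have $Y^j_\ell=H^j_\ell$ for $j<\nu_\ell$. For $i\ge0$, the function $Y^{\nu_\ell+i}_\ell$ equals $\sum_r(L_{g_r}L_e^{\nu_\ell-1}h_\ell)w_r^{(i)}$ plus terms that involve only $x$ and lower derivatives of $w$. If $c\notin P_\nu$, take the largest $i$ with some $c^{\nu_\ell+i}_\ell\neq0$. Then $\pr{c}{Y}$ depends on $w^{(i)}$. Hence $U=P_\nu$.

Whenever $U=P_\nu$ near $x_0$, the bundle $V$ is spanned by the vectors $s^j\epsilon_\ell$ with $j\le\nu_\ell-2$, so (DMR0) holds. Take $b_\ell=s^{\nu_\ell-1}\epsilon_\ell$. Then (DMR1) together with \eqref{eq:gH} is (MR1), and (DMR2) is (MR2).

By Theorems \ref{thm:main} and \ref{thm:min}, a solution with $q=0$ exists exactly when (DMR0)--(DMR2) hold and $U=P_{\kappa^*}$. This proves the first assertion and the case of (MR1). If $m=1$, then $q^*=0$ by Theorem \ref{thm:min}(ii).
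\end{proof}

So dynamic feedback can repair a singular decoupling matrix. It never repairs a failure of (MR2) when (MR1) holds. The unobserved part has $n+q-|\kappa|$ degrees of freedom, so Theorem \ref{thm:min}(ii) also gives the following mechanical counterpart of the full linearization result of \cite{IMD}.

\begin{corollary}\label{cor:full}
Under \textup{(DMR0)--(DMR2)}, the least number of unobserved degrees of freedom of a solution is $n-\rk U$. A solution without unobserved part exists if and only if these conditions hold and $\rk U=n$.
\end{corollary}

In \cite[Proposition 2]{NR}, static mechanical linearizability is shown to yield a flat output whose even derivatives determine the configuration. We can now characterize the configuration outputs with this property.

\begin{proposition}
Let $g_1,\dots,g_m$ be independent at $x_0$. The following are equivalent.
\begin{enumerate}[(i)]
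\item Conditions \textup{(DMR0)--(DMR2)} hold and $\rk U=n$.
\item For some $\kappa$ there is a submersion $\zeta$ from an open subset of $E_\kappa$ onto a neighborhood of $x_0$ with the following property. For every smooth curve $y(t)$ such that $Z(t)=(y_\ell^{(2j)}(t))_{j<\kappa_\ell}$ stays in the domain of $\zeta$, the curve $x(t)=\zeta(Z(t))$ is a trajectory of \ms\ with output $y(t)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Under (i), take a solution without unobserved part. Then $Z$ is a coordinate system, and we let $\zeta$ express $x$ in it.

Under (ii), complete $x=\zeta(Z)$ to local coordinates $z=(x,\xi)$ on $E_\kappa$ near a point of $\zeta^{-1}(x_0)$. Let $Z$ evolve by the differential equations in \eqref{eq:chain}. Then $\ddot\xi^a$ and $\ddot x^i+\Gamma^i_{jk}\dot x^j\dot x^k-e^i$ have the form of the right sides of \eqref{eq:comp}. By (ii), $h(x)=Z^0$, and the vector with the latter components lies in $\spn{g_1,\dots,g_m}$ for all $(z,\dot z,\ti u)$. Applying to it a smooth left inverse of the matrix $(g^i_r(x))$ gives a control $u$ of the form \eqref{eq:comp}. This is a solution without unobserved part, so (i) holds by Corollary \ref{cor:full}.
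\end{proof}

\section{Examples}\label{sec:ex}

\subsection{An aircraft with an elastic attitude actuator}\label{sec:elastic}
Take Example 1 with $\mu=0$, and let the torque be transmitted through a spring. With $x^4$ the normalized spring torque, and after a preliminary mechanical feedback, the model is
\begin{align*}
\ddot y=u_1\bt-a\epsilon_2,\qquad \ddot\theta=x^4,\qquad \ddot x^4=u_2,\qquad y=(x^1,x^2).
\end{align*}
As a general control system it is dynamically decouplable where $u_1\ne0$. Indeed, after placing four integrators in front of $u_1$ we have $y^{(6)}=u_1^{(4)}\bt-u_1u_2\bn$ plus a function of the extended state. All the Hessians $\nabla dL_e^jh_\ell$ vanish as well.

For the virtual system, $Y^1=w_1\bt-a\epsilon_2$ and $Y^2=w_1'\bt-w_1x^4\bn$. Hence
\begin{align*}
V=\spn{\bn,\ s\bn+x^4\bt},\qquad U=\R^2\oplus\spn{s\bn,\ s^2\bn+x^4s\bt}.
\end{align*}
The derivative $\partial_\theta(s\bn+x^4\bt)=s\bt-x^4\bn$ does not lie in $U$. So (DMR0) fails at every point, and no mechanical compensator of any size solves the problem. Changing the Christoffel symbols would not alter this conclusion.

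\subsection{The second derivatives in (DMR0) are needed}
Let $p=(1,\theta,\theta^2/2)$ and $f=(\theta^2/2,-\theta,1)$. Consider the system with $n=6$ and $m=3$ given by
\begin{align*}
\ddot y=u_1p+x^5\epsilon_3,\qquad \ddot\theta=u_2,\qquad \ddot x^5=x^6,\qquad \ddot x^6=u_3,\qquad y=(x^1,x^2,x^3).
\end{align*}
Writing a subscript $\theta$ for derivatives, we have
\begin{align*}
Y^1&=w_1p+x^5\epsilon_3,\qquad Y^2=w_1'p+w_1w_2p_\theta+x^6\epsilon_3,\\
Y^3&=w_1''p+(2w_1'w_2+w_1w_2')p_\theta+(w_1w_2^2+w_3)\epsilon_3 .
\end{align*}
Since $f\cdot p=f\cdot p_\theta=f_\theta\cdot p=0$, we get $V=\spn{f,f_\theta,sf}$. These sections and their first derivatives lie in $U$. Condition (DMR2) holds, since all $H^j_\ell$ are linear and $\Gamma=0$. For $(b_1,b_2,b_3)=(\epsilon_1,sf_\theta,s^2f)$ and $(\eta^0,\eta^1,\eta^2)=(0,p,0)$ we find $D=\mathrm{diag}(1,-1,1)$, so (DMR1) holds too. But $\partial_\theta^2(sf)=s\epsilon_1\notin U$, and the problem is nowhere solvable.

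\subsection{Singular points}\label{sec:sing}
Let $\chi=\chi(x^1)$ be an arbitrary smooth function, and consider
\begin{align*}
\ddot x^1=x^3,\qquad \ddot x^2=x^4+\chi u_1,\qquad \ddot x^3=u_1,\qquad \ddot x^4=u_2,\qquad y=(x^1,x^2).
\end{align*}
The rank of $(L_{g_r}h_\ell)$ jumps on the boundary of the zero set of $\chi$, so the inversion algorithm is singular there. Nevertheless,
\begin{align*}
V=\spn{\epsilon_1,\ \epsilon_2-\chi s\epsilon_1}
\end{align*}
has constant dimension, and $s\epsilon_1\in U$, so (DMR0) holds. Condition (DMR2) is immediate. The sections $b_1=s\epsilon_1$ and $b_2=s\epsilon_2-\chi s^2\epsilon_1$ give $D=I$. Thus the problem is solvable around every point. On the support of $\chi$ we have $\kappa^*=(3,2)$ and $q^*=1$. Elsewhere $\kappa^*=(2,2)$ and $q^*=0$.

Now replace $\chi u_1$ by $\chi u_2$. Then $\dim V=1$ where $\chi\neq0$, and $\dim V\ge2$ where $\chi=0$. By Theorem \ref{thm:main}, no mechanical compensator works around a boundary point of the zero set of $\chi$.

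\subsection{The bound on $q^*$ is attained}
For $n>m$, take $y=(x^1,\dots,x^m)$ and
\begin{align*}
\ddot x^\ell=u_\ell\ \ (\ell<m),\qquad \ddot x^m=x^{m+1}+\sum_{\ell<m}u_\ell,\qquad \ddot x^i=x^{i+1}\ \ (m<i<n),\qquad \ddot x^n=u_m .
\end{align*}
With $c=(-1,\dots,-1,1)$ we have $U=\R^m\oplus\spn{sc,\dots,s^{n-m}c}$. Conditions (DMR0) and (DMR2) are clear. The sections $\epsilon_1,\dots,\epsilon_{m-1},s^{n-m}c$ give $D=I$. Every $\kappa^*_\ell$ equals $n-m+1$, and $\rk U=n$. Hence $q^*=(m-1)(n-m)$.

\subsection{More inputs than outputs}\label{sec:nonsq}
Theorem \ref{thm:main} does not carry over to non-square systems. Take three inputs, the two outputs $y=(x^1,x^2)$, and
\begin{align*}
\ddot x^1=u_1,\quad \ddot x^2=x^3u_1+x^4,\quad \ddot x^3=0,\quad \ddot x^4=x^6-2v^3v^5,\quad \ddot x^5=u_2,\quad \ddot x^6=u_3 .
\end{align*}
Defining $U$ and $V$ inside $\R[s]^2$ in the same way, we get $V=\spn{c,sc}$ with $c=(-x^3,1)$. Since $\partial_3(sc)=-s\epsilon_1\notin U$, condition (DMR0) fails. Yet the mechanical compensator
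\begin{align*}
u_1=x^5,\qquad u_2=\xi,\qquad u_3=\ti u_2-x^3\ti u_1-2v^3\dot\xi,\qquad \ddot\xi=\ti u_1
\end{align*}
produces the two chains $(x^1,x^5,\xi)$ and $(x^2,\ x^3x^5+x^4,\ x^3\xi+x^6)$. Here the spare input is used to cancel a Christoffel symbol.

\section{Conclusions}

For smooth square mechanical systems, we have characterized local input-output linearization and decoupling by dynamic mechanical feedback, at every configuration. The bundle of relations $U$ takes the place of the relative half-degree. It determines the shortest chains, the smallest compensator and the size of the unobserved part. We have not studied the stability of the unobserved dynamics, nor plants with damping. The non-square problem also remains open, and Section \ref{sec:nonsq} shows that its answer must be different.

\section{Appendix}

For a one-form $\omega=\omega_idx^i$, a vector field $X$ and a function $f$, the covariant derivatives used above are (see \cite{BL})
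\begin{align*}
\nabla_X\omega=\left(L_X\omega_k-\Gamma^i_{jk}X^j\omega_i\right)dx^k,\qquad
\nabla df=\left(\partial_j\partial_kf-\Gamma^i_{jk}\partial_if\right)dx^j\otimes dx^k .
\end{align*}

We also used two elementary facts about smooth families of subspaces. First, the rank of a smooth matrix is lower semicontinuous, and it is locally constant on an open dense set. Where it is constant, the kernel and the image are smooth vector bundles.

Second, let a subbundle of a trivial vector bundle over $O\times\Xi$, with $\Xi$ connected, be closed under differentiation along $\Xi$. Then it does not depend on the point of $\Xi$. Indeed, along a smooth path in $\{x\}\times\Xi$, a matrix $C(t)$ whose columns form a frame satisfies $\frac{d}{dt}C=CK$ for some smooth square matrix $K(t)$. So $C(t)=C(0)\Phi(t)$, where $\Phi$ is the invertible solution of $\frac{d}{dt}\Phi=\Phi K$ with $\Phi(0)=I$.

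\end{document}
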